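\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\emph{#1}}:}
\newcommand{\eop}{\hfill$\blacksquare$\smallskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf Exact Inertia and Stiffness Limits for Passive Physical Human-Robot Collaboration with Linear Elastic Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collaborative robot should feel light in free motion, be stiff at the boundary of its workspace, and remain passive at the point of contact. This paper determines how far these goals can be met by arbitrary causal controllers, nonlinear and adaptive ones included, whose actuator signals grow subexponentially. The robot is a fully actuated, passive, linear time-invariant structure, lumped or distributed, with an analytic frequency response. Closed-loop passivity is required up to a bounded energy bias. Two explicit matrices give the exact answer. In the limit of high structural stiffness, a damped admittance, which may contain a truncated time-varying workspace barrier, can be rendered if and only if its inertia is at least the first matrix. In the quasi-static limit, a spring can be rendered if and only if its inverse stiffness is at least the second. The second matrix also bounds the force that a passive controller can contain within a bounded workspace. The controllers that attain the limits use the model, and their bandwidth is in general unbounded. For a rod of any smooth profile, both limits are those of the part between the contact and the midpoint in wave travel time. Colgate's factor of two is the uniform case, and nonlinear control does not improve it.
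\end{abstract}

\section{INTRODUCTION}\label{sec1}

In physical human-robot collaboration (pHRC), a person moves a machine by pushing on it. Admittance control makes this possible for heavy machines: the measured force drives a virtual mass, spring and damper, and the robot follows the resulting motion \cite{keemink}. Sun \emph{et al.} \cite{sun} combine this scheme with barrier Lyapunov functions, fixed-time feedback and neural adaptation, aiming at both compliance and workspace safety for robots with unknown dynamics. Their robot is rigid, the virtual mass is a free parameter, and the human force is cancelled by the actuators. In a real robot, elastic material lies between the actuators and the hand. It is natural to ask which virtual masses and which workspace guarantees survive this elasticity.

The standard requirement for stable contact is passivity. For a linear robot it is essentially equivalent to stability with every passive environment \cite{ch88}. Colgate and Hogan \cite{ch89} showed for uniform robot models that proportional force feedback loses passivity when it reduces the apparent inertia by more than one half. Newman \cite{newman} designed linear controllers that respect passivity by retaining the endpoint inertia. For a series elastic actuator, the passively rendered stiffness is bounded by that of the physical spring \cite{vallery}, and Kenanoglu and Patoglu \cite{kp} showed that this bound is not tied to one controller architecture. A conflict between passivity and linear haptic performance was established in \cite{ggf}. Such limits have led some designers to relax passivity \cite{buerger}, and others to enforce it by nonlinear means, such as energy monitoring \cite{hr} or online adjustment of the virtual inertia \cite{dinc}. Recent work also identifies the feedback structure needed to match a target impedance \cite{neto}.

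These bounds concern particular mechanical models or linear controllers. They leave open what the best possible values are for a general structure, and whether nonlinear feedback of the kind used in \cite{sun} can go beyond them.

This paper answers both questions for the linear elastic robots of Assumption 1 below. Its contributions are as follows:
\begin{enumerate}
\item Compared with \cite{ch89,newman}, the inertia bound $M_*$ applies to multi-axis and distributed structures, and to every causal controller with subexponential actuator signals. It is exact in the stiff limit: a passive linear impedance $Z$ is renderable if and only if $Z(s)-M_*s$ is positive real. The same threshold holds for damped admittances with a truncated time-varying barrier (Theorems 1--3).
\item Compared with \cite{vallery,kp}, the bound $C_*$ on inverse stiffness applies to the same general class. It is exact in the quasi-static limit, and it limits the force against which a workspace can be enforced (Theorem 4).
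\item The bounds are computable. For a rod they are the mass and inverse stiffness of its outer half, measured in travel time (Theorem 5). For one axis, $\sqrt{M_*C_*}$ is at least half the all-pass delay from actuator to contact (Corollary 1).
\end{enumerate}

The lower bounds are estimates of available storage in the sense of Willems \cite{willems}. They are related in spirit to the result that nonlinear control does not improve uniformly optimal disturbance attenuation for linear plants \cite{khargonekar}. The design uses wave variables \cite{ns} and commutant lifting \cite{sarason,nagy}. The extremal motions of the rod come from the inverse method of Sondhi and Gopinath \cite{sg}.

Section \ref{sec2} states the model and the problem. Section \ref{sec3} proves the bounds and constructs the controllers. Section \ref{sec4} evaluates the bounds for several structures, and Section \ref{sec5} concludes.

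\section{Problem Formulation and Preliminaries}\label{sec2}

Signals are real and start at $t=0$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,\infty;\mathbb R^n)$, and $\|\cdot\|_t$ for the norm over $[0,t]$. A hat denotes the Laplace transform, and $\sigma_tz=z(t+\cdot)$. The Hardy spaces of the right half-plane are $\mathcal H^2$ and $\mathcal H^\infty$. A \emph{Schur function} is an element of $\mathcal H^\infty$ of norm at most one. A transfer function $X$ also denotes its causal operator, whose $L^2$ adjoint is $X^*$.

\subsection{Robot Dynamic Model}

Let $x\in\mathbb R^n$ be the position of the contact point, $y=\dot x$ its velocity and $f$ the human force. Let $u,v_u\in\mathbb R^n$ be the actuator forces and velocities. In normalized units, the wave variables are
\begin{equation}
a=\tfrac12(y+f),\quad b=\tfrac12(y-f),\quad w=\tfrac12(v_u+u).
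\end{equation}
We regard $w$ as the control input. This loses no generality, since $u=2w-v_u$. The robot $\Sigma$ starts at rest at $x=0$ and obeys
\begin{equation}\label{plant}
b=Sa+Hw .
\end{equation}

\emph{Assumption 1}: The real $n\times n$ transfer functions $S,H$ are analytic in a neighbourhood of the closed right half-plane, $[S\ \ H]$ is a Schur function, and $H(0)$ is invertible.

The Schur condition follows from passivity of the mechanism. Analyticity holds whenever the transfer functions are meromorphic, as for finite-element models, rods and beams. Invertibility of $H(0)$ says that the actuators can move the contact point steadily in every direction.

To approach a rigid robot, we keep all masses and modal damping ratios, and multiply all stiffnesses by $\ep^{-2}$. Precisely, $(f,y,w)$ is a motion of the robot $\Sigma_\ep$ if
\begin{equation}\label{scale}
\big(\ep f(\ep\,\cdot),\,y(\ep\,\cdot),\,w(\ep\,\cdot)\big)
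\end{equation}
is a motion of $\Sigma$. With $r=(1-\ep)/(1+\ep)$, it has the form (\ref{plant}) with
\begin{equation}
\begin{aligned}
S_\ep(s)&=(I-rS(\ep s))^{-1}(S(\ep s)-rI),\\
H_\ep(s)&=(1+r)(I-rS(\ep s))^{-1}H(\ep s).
\end{aligned}
\end{equation}
Here $S_\ep$ is a Schur function and $H_\ep\in\mathcal H^\infty$.

\subsection{Admittance Control and Passivity}

Since $f=2a-y$, the signal $2a$ can be read as a muscle force acting in parallel with a unit damper. Define
\begin{align*}
\mathcal A&=\{a\in L^2:\ \dot a\in L^2,\ a(0)=0\},\\
\mathcal W&=\{w:\ e^{-\mu t}w\in L^2\text{ for all }\mu>0\}.
\end{align*}
A \emph{controller} is any causal map $a\mapsto w$ from $\mathcal A$ to $\mathcal W$. Every feedback law with a well-posed closed loop and subexponential actuator signals defines such a map, whatever it measures or knows. No continuity or gain bound is imposed. A controller is \emph{passive with bias} $\beta\ge0$ if
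\begin{equation}\label{passive}
W(t):=\int_0^tf^Ty=\|a\|_t^2-\|b\|_t^2\ge-\beta
\end{equation}
for all $a\in\mathcal A$ and $t\ge0$. In that case $b,f,y\in L^2$. The bias allows for an initial reserve, such as an energy tank.

We consider two kinds of target. The first is a linear law $\hat f=Z\hat y$ with $Z$ positive real. Equivalently, $b=S_Za$ with the Schur function
\begin{equation}
S_Z=(I+Z)^{-1}(I-Z).
\end{equation}
The second is the admittance
\begin{equation}\label{target}
M_d\ddot x+B_d\dot x+\nabla_xU(t,x)=f,\quad x(0)=\dot x(0)=0 .
\end{equation}

\emph{Assumption 2}: $M_d$ and $B_d$ are symmetric positive definite, $U\ge0$ is $C^2$, and $\partial_tU\le\rho(t)$ for an integrable $\rho\ge0$.

By the energy balance, (\ref{target}) with $f=2a-\dot x$ has a unique global solution and is passive with bias $\beta_0=U(0,0)+\int_0^\infty\rho$. The potential may contain a smooth moving set point and a barrier for smooth constraints $|x_i|<k_{c_i}(t)$, as in \cite{sun}. To meet Assumption 2, it is cut off outside any chosen compact set of admissible $(t,x)$ and shifted by a constant.

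\subsection{Inner-Outer Factorization}

We use the following standard facts \cite{nagy,garnett,nikolski}. There is a real factorization $H=\Theta H_o$, where $\Theta$ is a Schur function that is unitary on the imaginary axis, and $H_o\in\mathcal H^\infty$ has dense range in $L^2$. The function $h=\det H_o$ is outer, so $\log|h|$ is the Poisson integral of its boundary values. The function $\theta=\det\Theta$ is the inner factor of $\det H$. By Assumption 1 it is analytic across the axis and, up to sign,
\begin{equation}\label{theta}
\theta(s)=e^{-\tau s}\prod_k\frac{1-s/\nu_k}{1+s/\bar\nu_k},
\end{equation}
where $\tau\ge0$ and the $\nu_k$ are the zeros of $\det H$ in the open right half-plane. If a scalar signal $k$ is orthogonal to $\theta L^2$, then $\hat k$ continues analytically across the axis and $\theta(s)\hat k(-s)\in\mathcal H^2$. The inner factor of $H_\ep$ is denoted by $\Theta_\ep$.

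\subsection{Problem Formulation}

A target is \emph{renderable} if, for all small $\ep$, there are controllers for $\Sigma_\ep$ with the following two properties. They are passive with a common bias. For every $a\in\mathcal A$, the position $x_\ep$ converges to the response of the target, uniformly on bounded time intervals, as $\ep\to0$. The problem is to find all renderable targets.

By (\ref{passive}), $y_\ep$ is bounded in $L^2$, so this convergence is equivalent to weak convergence of $y_\ep$. A bounded family in $L^2$ converges weakly exactly when its Laplace transforms converge pointwise. Hence, for Schur functions $X_\ep$,
\begin{equation}\label{weak}
X_\ep\to X\text{ pointwise},\ z_\ep\rightharpoonup z\ \Longrightarrow\ X_\ep z_\ep\rightharpoonup Xz .
\end{equation}
By causality, the same holds in $L^2(0,T)$.

\head{Lemma 1 (commutant lifting \cite{sarason,nagy})} Let $\mathcal K\subset L^2$ be a closed subspace invariant under all $\sigma_t$. Let $A:\mathcal K\to L^2$ be a linear contraction commuting with all $\sigma_t$. Then $A=X^*|_{\mathcal K}$ for a Schur function $X$.

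Averaging $X(s)$ with $\overline{X(\bar s)}$ shows that $X$ can be taken real.

\section{Control Design and Passivity Analysis}\label{sec3}

We first define the two bounds and show that no controller can avoid them. We then design controllers that attain them. Assumption 1 is in force throughout.

\subsection{The Two Bounds}

Call $(p,q)\in L^2\times L^2$ a \emph{test pair} if
\begin{equation}\label{test}
\ip{p}{y}+\ip{q}{f}=0
\end{equation}
for every motion from rest with $f,y\in L^2$ and $w\in\mathcal W$. A test pair is thus a linear relation at the contact that the actuators cannot alter.

\head{Lemma 2} (i) The test pairs are exactly
\begin{equation}\label{pairs}
p=S^*g-g,\quad q=S^*g+g,\qquad g\perp\Theta L^2 .
\end{equation}
The same holds for $\Sigma_\ep$, with $S_\ep$ and $\Theta_\ep$.

(ii) Every test pair of $\Sigma$ has $\ip pq\le0$. Put $e=\sqrt{-\ip pq}$. There are $C,r_0>0$, depending only on $\Sigma$, such that $\hat p,\hat q$ are analytic for $|s|\le r_0$ and
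\begin{equation}\label{eval}
|\hat p(s)|+|\hat q(s)|\le Ce\qquad(|s|\le r_0).
\end{equation}

\head{Proof} (i) Suppose $w\in\mathcal W$ and $Hw\in L^2$, and put $k=H_ow\in\mathcal W$. Then $\theta\hat k=\operatorname{adj}(\Theta)H\hat w\in\mathcal H^2$. As $\hat k$ is analytic in the right half-plane, we may divide by the Blaschke product in (\ref{theta}) and obtain $e^{-\tau s}\hat k\in\mathcal H^2$. So $k\in L^2$ and $Hw\in\Theta L^2$.

The motions in (\ref{test}) therefore satisfy $b-Sa\in\Theta L^2$. They are dense among such pairs, because $H_o$ has dense range. With $\alpha=(q+p)/2$ and $g=(q-p)/2$, the left side of (\ref{test}) is $2\ip\alpha a-2\ip gb$. This gives (\ref{pairs}). The argument applies unchanged to $\Sigma_\ep$.

(ii) On the imaginary axis write $S(i\omega)^*\hat g=\hat\alpha+\hat\alpha_-$, where $\alpha=S^*g$ and $\alpha_-$ is supported on negative times. There we have $I-SS^*\succeq HH^*\succeq|h|^2I$, since the singular values of $H$ are at most one. Hence
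\[
e^2=\|g\|^2-\|\alpha\|^2\ge\|hg\|^2+\|\alpha_-\|^2 ,
\]
and $\|h\alpha\|\le\|hg\|+\|\alpha_-\|\le2e$.

Let $k$ be a component of $p$ or $q$. Then $\|hk\|\le3e$. Also $k\perp\theta L^2$, because $\theta L^2$ is contained in $\Theta L^2$ and is invariant under $S$. Since $|h(i\omega)|$ is even, both $h(s)\hat k(s)$ and $h(s)\theta(s)\hat k(-s)$ have $\mathcal H^2$ norm at most $3e$. They are thus bounded by $3e(2\re s)^{-1/2}$. Moreover $|h|,|\theta|\ge|\det H|$, which is bounded below near $0$. It follows that $\hat k$ is analytic on a fixed disc about $0$, with $|\hat k(s)|\le C'e|\re s|^{-1/2}$. This majorant is integrable over the disc, so the area mean value property gives (\ref{eval}) on a smaller disc. \eop

By Lemma 2, $e$ is an inner-product norm on the test pairs, and $\hat p(0),\hat q(0)$ are bounded linear maps for this norm. Therefore
\begin{equation}\label{floors}
\begin{aligned}
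\tfrac12v^TM_*v&=\sup\{\ip pq-v^T\hat p(0)\},\\
\tfrac12F^TC_*F&=\sup\{\ip pq-F^T\hat q(0)\},
\end{aligned}
\end{equation}
with suprema over the test pairs of $\Sigma$, define symmetric positive semidefinite matrices $M_*$ and $C_*$. Optimizing over multiples of one pair gives
\begin{equation}\label{cs}
|v^T\hat p(0)|\le e\sqrt{2v^TM_*v},\quad |F^T\hat q(0)|\le e\sqrt{2F^TC_*F}.
\end{equation}
By (\ref{scale}), the test pairs of $\Sigma_\ep$ are $p_\ep=\ep^{-1}p(\cdot/\ep)$ and $q_\ep=q(\cdot/\ep)$. They satisfy
\begin{equation}\label{scaled}
\ip{p_\ep}{q_\ep}=\ip pq,\quad \hat p_\ep(s)=\hat p(\ep s),\quad \hat q_\ep(s)=\ep\hat q(\ep s).
\end{equation}

\subsection{Energy That the Human Can Extract}

\head{Lemma 3} Let a controller for $\Sigma$, or for $\Sigma_\ep$, be passive with bias $\beta$. For every closed-loop motion, every $t\ge0$ and every test pair of that robot,
\begin{equation}\label{key}
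\beta+W(t)\ge\ip pq-\ip p{\sigma_ty}-\ip q{\sigma_tf}.
\end{equation}

\head{Proof} Let the human use a second input in $\mathcal A$ that agrees with $a$ on $[0,t]$. Denote the resulting signals after time $t$, shifted to start at $0$, by $a',b',f',y'$. By causality the two motions agree up to $t$. Their shifted difference is thus a motion from rest, and (\ref{test}) gives
\[
\ip p{y'}+\ip q{f'}=\ip p{\sigma_ty}+\ip q{\sigma_tf}.
\]
With $\alpha=(q+p)/2$ and $g=(q-p)/2$, we also have
\[
\ip{f'-p}{y'-q}=\|a'-\alpha\|^2-\|b'-g\|^2\le\|a'-\alpha\|^2 .
\]
Passivity of the second motion gives $\beta+W(t)\ge-\ip{f'}{y'}$. Together these prove (\ref{key}) with $\|a'-\alpha\|^2$ subtracted from the right side. The admissible continuations $a'$ are dense in $L^2$, so we may let $a'\to\alpha$. \eop

\head{Theorem 1} Let controllers for $\Sigma_\ep$ be passive with a common bias $\beta$. Suppose that, for some $a\in\mathcal A$, $x_\ep\to x$ uniformly on bounded intervals along a sequence $\ep\to0$. Then $y=\dot x$ and $f=2a-y$ satisfy
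\begin{equation}\label{energy}
\beta+\int_0^tf^Ty\ \ge\ \tfrac12\,y(t)^TM_*\,y(t)\quad\text{for a.e. }t .
\end{equation}

\head{Proof} Fix a test pair of $\Sigma$ and a function $0\le\chi\in C_c^\infty(0,\infty)$. We claim that
\begin{equation}\label{moll}
\chi*\big(\ep^{-1}p(\cdot/\ep)\big)\to\hat p(0)\chi\quad\text{in }L^2 .
\end{equation}
The squared error is $\frac1{2\pi}\int|\hat\chi(i\omega)|^2|\hat p(i\ep\omega)-\hat p(0)|^2d\omega$. The part $|\omega|\le r_0/\ep$ tends to zero by (\ref{eval}) and dominated convergence. The rest tends to zero because $\hat\chi$ decays faster than any power and $\int|\hat p(i\ep\omega)|^2d\omega=O(1/\ep)$.

Apply (\ref{key}) to $(p_\ep,q_\ep)$, multiply by $\chi(t)$ and integrate:
\[
\int\chi\,(\beta+W_\ep-\ip pq)\ge-\ip{\chi*p_\ep}{y_\ep}-\ip{\chi*q_\ep}{f_\ep}.
\]
Here $y_\ep\rightharpoonup y$, $f_\ep$ is bounded in $L^2$, and $\|q_\ep\|\to0$. So the right side tends to $-\int\chi\,\hat p(0)^Ty$. On the left, $W_\ep\le\|a\|^2$, and weak lower semicontinuity of $\|b_\ep\|_t$ gives $\limsup W_\ep(t)\le W(t)$. By Fatou's lemma and the arbitrariness of $\chi$,
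\[
\beta+W(t)\ge\ip pq-\hat p(0)^Ty(t)\quad\text{a.e.}
\]
A countable family of test pairs gives the supremum in (\ref{floors}) for all $v$. This proves (\ref{energy}). \eop

\head{Remark 1} However stiff the structure, the human can recover the kinetic energy of the mass $M_*$. A controller can imitate a smaller mass only while its bias and the other work done by the human cover the difference in kinetic energy.

\subsection{Control Design}

The design has two steps. The first finds a passive linear closed loop that respects all test pairs. The second implements it.

\head{Lemma 4} Suppose $Z(s)-M_*s-\delta I$ is positive real for some $\delta>0$, and let $s_1,\dots,s_N>0$ be distinct. For all small $\ep$ there is a Schur function $X=S_\ep+\Theta_\ep Q$, with $Q\in\mathcal H^\infty$, such that $X(s_j)=S_Z(s_j)$ for every $j$.

\head{Proof} For $\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{nN}$, put $v=\sum_j\xi_j$ and
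\[
p^0=-\sum_je^{-s_jt}Z(s_j)^T\xi_j,\qquad q^0=\sum_je^{-s_jt}\xi_j .
\]
The Pick matrix of a positive real function is positive semidefinite. Applying this to $Z-M_*s-\delta I$ gives
\[
-\ip{p^0}{q^0}=\sum_{j,k}\frac{\xi_j^TZ(s_j)\xi_k}{s_j+s_k}\ge\tfrac12v^TM_*v+\delta\|q^0\|^2 .
\]
By independence of the exponentials, $\delta\|q^0\|^2\ge\delta'|\xi|^2$ for some $\delta'>0$. For any test pair, (\ref{eval}), Cauchy's estimate, (\ref{cs}) and (\ref{scaled}) give
\[
\ip{p_\ep}{q^0}+\ip{p^0}{q_\ep}\le e\big(\sqrt{2v^TM_*v}+C_1\ep|\xi|\big),
\]
where $C_1$ does not depend on the pair, on $\xi$ or on small $\ep$. Add $\ip{p_\ep}{q_\ep}=-e^2$ and maximize over $e$. The result is at most $\frac12v^TM_*v+C_2\ep|\xi|^2$. Hence, once $C_2\ep\le\delta'$,
\begin{equation}\label{neg}
\ip{p_\ep+p^0}{q_\ep+q^0}\le0
\end{equation}
for all test pairs and all $\xi$.

Let $\mathcal K$ be the sum of $(\Theta_\ep L^2)^\perp$ and the span of the signals $e^{-s_jt}c$, $c\in\mathbb R^n$. It is closed and invariant under all $\sigma_t$. Set $Ag=S_\ep^*g$ on the first summand and $A(e^{-s_jt}c)=e^{-s_jt}S_Z(s_j)^Tc$ on the second. On each summand, $A$ maps $(q-p)/2$ to $(q+p)/2$. Thus (\ref{neg}) says that $A$ is well defined on the sum and is a contraction. It commutes with all $\sigma_t$, so Lemma 1 gives $X$. The second summand yields the interpolation conditions. The first shows that $X-S_\ep$ has range in $\Theta_\ep L^2$, which yields $Q$. \eop

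The control $w=H_o^{-1}Qa$ would give $b=Xa$, but $H_o^{-1}$ is usually unbounded, and a fixed low-pass filter may destroy passivity. We use a filter whose bandwidth increases with the activity of the human.

\head{Lemma 5} Fix $\ep$, a Schur function $X=S_\ep+\Theta_\ep Q$ with $Q\in\mathcal H^\infty$, and $\eta\in(0,1)$. There is a controller for $\Sigma_\ep$, passive with bias $\eta$, such that
\begin{equation}\label{impl}
\|b-Xa\|_t\le\eta(1+\|a\|_t)\qquad(a\in\mathcal A,\ t\ge0).
\end{equation}

\head{Proof} Drop the subscript $\ep$, so that $H_o$ and $h$ now refer to $H_\ep$. For $R,\delta>0$, let $L(\omega)=\log\min(1,|h(i\omega)|/\delta)$ and
\[
\psi(s)=\exp\Big(\frac1\pi\int_{|\omega|>R}\frac{sL(\omega)}{s^2+\omega^2}\,d\omega\Big).
\]
This is an outer Schur function. The boundary values of $\log|\psi/h|$ are integrable on $[-R,R]$ and at most $\log(1/\delta)$ elsewhere. By the Poisson formula, $\psi/h$ is bounded on each half-plane $\re s\ge\mu>0$. It therefore acts causally on $\mathcal W$.

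In the right half-plane, $|1-\psi(s)|/|s|$ is at most $4/R$ for $|s|\ge R/2$. For $|s|\le R/2$ it is at most $\frac4{3\pi}\int_{|\omega|>R}|L|\,\omega^{-2}d\omega$, which tends to zero with $\delta$ by dominated convergence. Put $\lambda=\eta/2$. We can thus choose filters $\psi_j$ of this form with
\[
\|(1-\psi_j)/s\|_\infty\le2^{-j}\lambda,\qquad j=1,2,\dots
\]

Let $d_j(t)=\dot a(t)$ when $j-1\le\|\dot a\|_t^2<j$, and $d_j(t)=0$ otherwise. Let $a_j(t)=\int_0^td_j$. These signals depend causally on $a$. Only finitely many are nonzero, $\|d_j\|\le1$, and $a=\sum a_j$. Hence $\tilde a=\sum\psi_ja_j$ satisfies $\|a-\tilde a\|\le\lambda$. The controller is
\begin{equation}\label{law}
w=(1-\lambda)\operatorname{adj}(H_o)\,Q\sum_j\frac{\psi_j}{h}\,a_j\ \in\mathcal W .
\end{equation}
It gives $Hw=(1-\lambda)(X-S)\tilde a$, and so
\[
b=(1-\lambda)X\tilde a+\lambda S\big(\tilde a+\lambda^{-1}(a-\tilde a)\big).
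\]
Both $X$ and $S$ are causal contractions. By convexity,
\begin{align*}
\|b\|_t^2&\le(1-\lambda)\|\tilde a\|_t^2+\lambda\|\tilde a+\lambda^{-1}(a-\tilde a)\|_t^2\\
&=\|a\|_t^2+(\lambda^{-1}-1)\|a-\tilde a\|_t^2\le\|a\|_t^2+\eta .
\end{align*}
Finally, $b-Xa=(S-X)\big(\lambda a+(1-\lambda)(a-\tilde a)\big)$, which gives (\ref{impl}). \eop

\head{Theorem 2} Under Assumption 1, a positive real impedance $Z$ is renderable if and only if $Z(s)-M_*s$ is positive real. In that case the bias can be made to tend to zero with $\ep$. If also $H^{-1}$ is bounded on the imaginary axis, the controllers can be taken in $\mathcal H^\infty$, with zero bias.

\head{Proof} For sufficiency, apply Lemma 4 to $Z+I/N$ at the points $s_j=1+1/j$, $j\le N$. Let $N=N(\ep)\to\infty$ slowly enough for the lemma to apply. The resulting Schur functions $X_\ep$ converge to $S_Z$ at every $s_j$, and hence everywhere by Vitali's theorem. Implement them by Lemma 5 with $\eta=\ep$. Then (\ref{weak}) and (\ref{impl}) give $b_\ep\rightharpoonup S_Za$. If $H^{-1}$ is bounded on the axis, the outer factor of $H_\ep$ has an inverse in $\mathcal H^\infty$, and $X_\ep$ is implemented exactly.

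For necessity, (\ref{energy}) holds for the response of $Z$ to every $a\in\mathcal A$. Scaling $a$ removes $\beta$. Multiply by $2\mu e^{-2\mu t}$, with $\mu>0$, and integrate:
\[
\int_0^\infty e^{-2\mu t}\big(f^Ty-\mu\,y^TM_*y\big)dt\ge0 .
\]
This is a bounded quadratic form in $e^{-\mu t}a$. Its Fourier symbol is
\[
4(I+Z^*)^{-1}\big(\tfrac12(Z+Z^*)-\mu M_*\big)(I+Z)^{-1}
\]
at $s=\mu+i\omega$. By density and translation invariance, the form is nonnegative on $L^2(\mathbb R)$. Hence $\frac12(Z+Z^*)\succeq\mu M_*$ on each line $\re s=\mu$, as required. \eop

\head{Theorem 3} Under Assumptions 1 and 2, the admittance (\ref{target}) is renderable if and only if
\begin{equation}
M_d\succeq M_* .
\end{equation}
In that case the bias can be taken as $\beta_0+\ep$.

\head{Proof} For necessity, fix $v\in\mathbb R^n$. On $[0,t_1]$, prescribe the target motion by
\[
\dot x(t)=(t/t_1)^2v-tM_d^{-1}\nabla_xU(0,0).
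\]
The force given by (\ref{target}) is $C^1$ and vanishes at $0$. So this motion results from an input in $\mathcal A$. As $t_1\to0$, we have $\dot x(t_1)\to v$ and $W(t_1)\to\frac12v^TM_dv$. Theorem 1 and continuity give $\beta+\frac12v^TM_dv\ge\frac12v^TM_*v$. Since $v$ is arbitrary, $M_d\succeq M_*$.

For sufficiency, we add a second port in software and attach the damper and the potential to it.

\emph{Step 1: the mass.} The robot $\operatorname{diag}(S,0)$, $\operatorname{diag}(H,I)$ satisfies Assumption 1. By (\ref{pairs}), its inertia bound is $\operatorname{diag}(M_*,0)$. Its second block, with waves $a_2,b_2$, is simulated inside the controller. Lemma 4 applies to
\[
Z^N(s)=\begin{bmatrix}M_ds+NI&-NI\\-NI&NI\end{bmatrix}+\frac1NI .
\]
As $N\to\infty$, $S_{Z^N}$ converges pointwise to the map $(a,a_2)\mapsto(b,b_2)$ defined by
\begin{equation}\label{junction}
a+b=a_2+b_2=2(M_ds+2I)^{-1}(a+a_2).
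\end{equation}
As in Theorem 2, we obtain Schur functions $X_\ep$ converging to this map, and implement them with $\eta=\ep$.

\emph{Step 2: the load.} Close the second port by
\begin{equation}\label{load}
\begin{gathered}
(I+B_d)\dot x_v=2b_2-\nabla_xU(t,x_v),\quad x_v(0)=0,\\
c=\dot x_v-b_2,\qquad a_2=\frac{e^{-\ep s}}{1+\ep+\ep s}\,c .
\end{gathered}
\end{equation}
Since $b_2-c=B_d\dot x_v+\nabla_xU$, we have
\[
\|b_2\|_t^2-\|c\|_t^2\ge\int_0^t\dot x_v^TB_d\dot x_v-\beta_0 .
\]
This excludes finite escape of $x_v$. Because of the delay, the loop is solved uniquely and causally in steps of length $\ep$. Combine the last inequality with passivity of the two-port and with $\|a_2\|_t\le\|c\|_t/(1+\ep)$. This gives
\begin{equation}\label{total}
W(t)+\beta_0+\ep\ge\int_0^t\dot x_v^TB_d\dot x_v+\Big(1-\frac1{(1+\ep)^2}\Big)\|c\|_t^2 .
\end{equation}
As $W\le\|a\|^2$, it follows that $c\in L^2$. Hence $a_2\in\mathcal A$ and $w\in\mathcal W$. We have therefore defined a controller with bias $\beta_0+\ep$.

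\emph{Step 3: convergence.} Fix $a$ and $T$. By (\ref{total}), $\dot x_v$ is bounded in $L^2$ uniformly in $\ep$. By (\ref{load}), $b_2,c,a_2$ are then bounded in $L^2(0,T)$. Along a subsequence, all these signals and $b$ converge weakly, and $x_v$ converges uniformly on $[0,T]$. By (\ref{weak}) and (\ref{impl}), the limits satisfy $a_2=c$, the differential equation in (\ref{load}), and (\ref{junction}). Thus $y=\dot x_v$, $y(0)=0$, and
\[
M_d\dot y=(2a-y)+(2c-y)=f-B_dy-\nabla_xU(t,x_v).
\]
This is (\ref{target}). Its solution is unique, so the whole family converges. \eop

\head{Remark 2} Suppose the target response to an input satisfies $|x_i(t)|<k_{c_i}(t)$ on $[0,T]$, with continuous bounds. By Theorem 3, the elastic robot satisfies the same constraints for that input when $\ep$ is small.

\subsection{Workspace Constraints}

We now fix one robot and one controller, and ask which forces can be contained. Let $\Omega$ be a bounded set containing the workspace at all times, and put
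\[
d(F)=\sup\{F^T(x-x'):x,x'\in\Omega\}.
\]
Let $\Lambda$ rise linearly from $0$ to $1$ on $[0,1]$, equal $1$ on $[1,2]$, fall linearly to $0$ on $[2,3]$, and then vanish.

For the converse we use the \emph{quasi-static limit}, in which stiffnesses are kept and masses are multiplied by $\ep^2$. Renderability in this limit is defined as before, with (\ref{scale}) replaced by $(f(\ep\,\cdot),\ep y(\ep\,\cdot),w(\ep\,\cdot))$.

\head{Theorem 4} Let Assumption 1 hold.

(i) Let a controller for $\Sigma$ be passive with bias $\beta$. If
\begin{equation}\label{wall}
\tfrac12F^TC_*F>\beta+d(F),
\end{equation}
then, for all small $\ep$, the slow push $2a(t)=F\Lambda(\ep t)$ drives the contact point out of $\Omega$.

(ii) The spring $x=C_df$, with $C_d$ symmetric positive semidefinite, is renderable in the quasi-static limit if and only if $C_d\succeq C_*$.

\head{Proof} (i) Suppose $x$ stays in $\Omega$ along a sequence $\ep\to0$. Let $\ep t\in[1,2]$ or $\ep t\ge3$. Integration by parts writes $\int_0^t2a^Ty$ as a difference of two averages of $F^Tx$. Therefore
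\[
-\beta\le W(t)=\int_0^t2a^Ty-\|y\|_t^2\le d(F)-\|y\|_t^2 .
\]
In particular $\|y\|^2\le\beta+d(F)$. For $\ep t\in[1,2]$, Lemma 3 gives
\[
\beta+d(F)\ge\ip pq-\ip q{2\sigma_ta}-\ip{p-q}{\sigma_ty}.
\]
Average over $t$ with the weight $\chi_\ep(t)=\ep\chi(\ep t)$, where $0\le\chi\in C_c^\infty(1,2)$ has integral one. The proof of (\ref{moll}) applies to $q$ as well as to $p$. After a change of time scale, it gives
\[
\|\chi_\ep*(p-q)\|=O(\sqrt\ep),\qquad \ip{\chi_\ep*q}{2a}\to F^T\hat q(0).
\]
Thus $\beta+d(F)\ge\ip pq-F^T\hat q(0)$. The supremum over test pairs contradicts (\ref{wall}).

(ii) Exchange $f$ and $y$. This replaces $(S,H)$ by $(-S,-H)$, exchanges $M_*$ with $C_*$, and exchanges the two limits. The spring becomes $Z(s)=C_ds$. Since $f+y=2a$, the notion of convergence is unchanged, and Theorem 2 applies. \eop

The left side of (\ref{wall}) is quadratic in $F$, whereas $d(F)$ grows linearly. So if $C_*\ne0$, no passive controller enforces a bounded workspace against all slow pushes. The next result shows that the two bounds occur together.

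\head{Corollary 1} The conditions $M_*=0$, $C_*=0$ and ``$\Theta$ is constant'' are equivalent. For $n=1$, in the notation of (\ref{theta}),
\begin{equation}\label{trade}
\sqrt{M_*C_*}\ \ge\ \frac\tau2+\sum_k\re\frac1{\nu_k}.
\end{equation}

\head{Proof} If $\Theta$ is constant, the only test pair is zero, and both matrices vanish. Conversely, let $M_*=0$. Then $\hat p(0)=0$ for all test pairs. Apply this to the test pair $\int_0^\infty e^{-\mu t}\sigma_t(p,q)\,dt$, whose first component has transform $(\hat p(s)-\hat p(\mu))/(\mu-s)$. It follows that $\hat p(\mu)=0$ for all $\mu>0$. Hence $p=0$ and $e=0$, and (\ref{eval}) gives $q=0$. So $\Theta L^2=L^2$ and $\Theta$ is constant. The case $C_*=0$ is symmetric.

For $n=1$, the right side of (\ref{trade}) is $D/2$, where $D=-\theta'(0)$. For any $\ep>0$, the inner factor of $H_\ep$ is $\theta(\ep s)$. Take $\hat g=(1-\theta(\ep s))/s$, the reproducing kernel of $(\Theta_\ep L^2)^\perp$ at $0$. It satisfies $\hat g(0)=\|g\|^2=\ep D$, so its test pair has $e^2\le\ep D$. By (\ref{cs}) and (\ref{scaled}),
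\[
2\ep D=\ep\hat q(0)-\hat p(0)\le\sqrt{2\ep D}\,\big(\sqrt{M_*}+\ep\sqrt{C_*}\big).
\]
Optimizing over $\ep$ gives (\ref{trade}). \eop

\head{Remark 3} Rigid models and minimum-phase lumped models have $M_*=C_*=0$. This does not contradict the lumped bounds in \cite{newman,vallery,kp}. The controller (\ref{law}) has a positive bias, matches its target approximately, and has no bandwidth limit. Theorem 5 shows that nonzero bounds return, for all controllers, once the spring is modelled as a rod of any positive mass.

\section{Examples}\label{sec4}

\subsection{Rods}

Consider a rod, or a torsion shaft, with the contact at one end and the actuator at the other. Let $z\in[0,\tau]$ be the wave travel time from the contact. Let $\zeta(z)>0$ be the wave impedance, assumed $C^1$. An element has mass $\zeta\,dz$ and inverse stiffness $dz/\zeta$. With a tool mass $m\ge0$ and a motor mass $m_u\ge0$, the velocity $V$ and internal force $\phi$ obey
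\begin{equation}\label{rod}
\begin{gathered}
\zeta\,\partial_tV=-\partial_z\phi,\qquad \partial_t\phi=-\zeta\,\partial_zV,\\
y=V(0,t),\qquad m\dot y=f-\phi(0,t),\\
v_u=V(\tau,t),\qquad m_u\dot v_u=u+\phi(\tau,t).
\end{gathered}
\end{equation}

\head{Theorem 5} The robot (\ref{rod}) satisfies Assumption 1, and
\begin{equation}\label{mid}
M_*=m+\int_0^{\tau/2}\zeta\,dz,\qquad C_*=\int_0^{\tau/2}\frac{dz}\zeta .
\end{equation}

\head{Proof} The variables $r_\pm=\sqrt\zeta\,V\pm\phi/\sqrt\zeta$ satisfy
\[
(\partial_t\pm\partial_z)r_\pm=\pm\frac{\zeta'}{2\zeta}\,r_\mp .
\]
This system is well posed in $L^2$, with unit propagation speed, both as an evolution in $t$ and as an evolution in $z$.

Integrating its Laplace transform from $z=0$ gives $\hat w=E_1\hat a+E_2\hat b$. Here $E_1,E_2$ are entire and $E_2(0)=1$. For $\re s\ge0$, Gronwall's inequality gives $|E_2(s)|\le C(1+|s|)^2e^{\tau\re s}$, and the energy balance gives $|\hat b|^2\le|\hat a|^2+|\hat w|^2$. So $H=1/E_2$ and $S=-E_1/E_2$ satisfy Assumption 1. As $H$ has no zeros, $\Theta$ is a pure delay. The delay is at most $\tau$ by the bound on $E_2$, and at least $\tau$ by finite propagation speed.

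Thus $g$ in (\ref{pairs}) ranges over $L^2(0,\tau)$. Apply the input $a(t)=g(\tau-t)$ on $[0,\tau]$. Then $(S^*g)(t)=b(\tau-t)$, so $p(t)=-f(\tau-t)$ and $q(t)=y(\tau-t)$. Consequently
\begin{equation}\label{var}
\frac{M_*}2=\sup\int_0^\tau(f-fy),\quad \frac{C_*}2=\sup\int_0^\tau(y-fy),
\end{equation}
over all motions from rest. On $[0,\tau]$ the contact signals do not depend on the rod beyond $z=\tau/2$. We may therefore cut it there, and leave the cut free or clamp it.

Let $m_0,c_0$ be the right sides in (\ref{mid}). With a free cut, $\int_0^\tau f$ is the final momentum and $\int_0^\tau fy$ is the final energy. By the Cauchy--Schwarz inequality, $\int fy\ge(\int f)^2/(2m_0)$, so $M_*\le m_0$. With a clamped cut, $\int_0^\tau y=\int_0^{\tau/2}\phi(z,\tau)\,dz/\zeta$. In the same way $\int fy\ge(\int y)^2/(2c_0)$, so $C_*\le c_0$.

For equality, first let $m=0$. At the cut, prescribe $(V,\phi)=(0,0)$ for $t<\tau/2$ and $(V,\phi)=(1,0)$ for $t>\tau/2$. Solve in $z$ towards the contact. The solution vanishes for $t<z$ and equals $(1,0)$ for $t>\tau-z$. It is therefore a motion from rest, with a free cut, whose final momentum is $m_0$ and final energy is $m_0/2$. This gives $M_*=m_0$. Using $(0,1)$ in place of $(1,0)$ gives $C_*=c_0$.

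For $m>0$, approximate these two contact velocities in $L^2(0,\tau)$ by smooth ones with $y(0)=0$, and with $y(\tau)=1$ and $y(\tau)=0$ respectively. Apply $f=m\dot y+\phi(0,\cdot)$. The map $y\mapsto\phi(0,\cdot)$ is continuous in $L^2(0,\tau)$. The tool adds $m/2$ to the first expression in (\ref{var}) and nothing to the second. \eop

For a uniform rod without end masses, the inertia can be halved and the stiffness doubled, but no more, and (\ref{trade}) is an equality. With $\zeta=1$ we have
\[
\hat y=\coth(\tau s)\hat f+\hat u/\sinh(\tau s).
\]
The law $u=f$ gives the admittance $\coth(\tau s/2)$ of the free half rod. Thus the unit force gain of \cite{ch89} is optimal among all the controllers considered here. The law $u=-f$, which is the force cancellation term of \cite{sun}, gives the admittance $\tanh(\tau s/2)$ of the clamped half rod and attains $C_*$.

The factor two depends on the profile. For $\zeta=e^{\gamma z}$ without end masses, the ratio of the total mass to $M_*$ is $1+e^{\gamma\tau/2}$. This takes every value greater than one.

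\subsection{Finite-Element Models and Beams}

Suppose $H$ is rational and the zeros $\nu_k$ of $\det H$ are simple. Choose $\eta_k\ne0$ with $\eta_k^*H(\nu_k)=0$. The complexification of $(\Theta L^2)^\perp$ is spanned by the signals $e^{-\bar\nu_kt}\eta_k$. Let $G_\pm$ have the columns $(S(\nu_k)^*\pm I)\eta_k/\bar\nu_k$, and let
\[
P_{jk}=\frac{2\eta_j^*\big(I-S(\nu_j)S(\nu_k)^*\big)\eta_k}{\nu_j+\bar\nu_k}.
\]
For the coefficient vector $c$ we have $e^2=\frac12c^*Pc$, $\hat p(0)=G_-c$ and $\hat q(0)=G_+c$. Hence (\ref{floors}) becomes
\begin{equation}
M_*=G_-P^{-1}G_-^*,\qquad C_*=G_+P^{-1}G_+^* .
\end{equation}

A single zero already gives a bound. Let $n=1$, let $\nu>0$ be a zero of $H$, and let $Y=(1+S)/(1-S)$. The test pair $e^{-\nu t}(-1,Y(\nu))$ gives
\[
M_*\ge\frac1{\nu Y(\nu)},\qquad C_*\ge\frac{Y(\nu)}\nu .
\]
Take an Euler--Bernoulli beam of unit length, mass and bending stiffness. It is driven by a force at a sliding clamp and touched at its free end. At $\nu=\pi^2/2$, a tip force produces the shape $\sinh(\pi z/2)\sin(\pi z/2)$, where $z$ is now the distance from the clamp. The clamp does not move, so $H(\nu)=0$ by reciprocity, and $\nu Y(\nu)=\pi\tanh(\pi/2)$. Therefore $M_*>0.347$ and $C_*>0.118$. More than a third of the mass of the beam cannot be masked, although this model has no finite wave speed.

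\section{Conclusions}\label{sec5}

For linear elastic robots satisfying Assumption 1, the matrix $M_*$ is the least inertia that can be passively rendered in the stiff limit. The matrix $C_*$ is the least inverse stiffness that can be rendered in the quasi-static limit. Both bounds hold for nonlinear, adaptive and learning controllers, even with full knowledge of the robot. A rigid model conceals $M_*$, because stiffening the structure does not reduce it. For a rod, it is reduced by moving mass to the actuator side of the travel-time midpoint.

The results describe small motions about a posture, or machines whose dynamics are linear, and the attaining controllers require the model. Large motions of nonlinear flexible arms remain to be treated, as do the further losses caused by model uncertainty and actuator limits.

\end{document}
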